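# The Number of Shannon Strategies Needed in Rate Optimization Problems with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity-cost and rate-distortion functions with side information are optimization problems over Shannon strategies, and the standard bound on the number of strategies in an optimal solution grows with the side information alphabet. We ask how many strategies are needed when a small error is allowed. For channels with $k$ inputs and noncausal encoder state information, we show that $M$ strategies come within $O(\ln^2k/\ln^2M)$ of the capacity-cost function once $M$ is large in terms of $k$, whatever the numbers of states and outputs. This order is optimal for every $k\ge2$, and the worst-case constant is $\pi^2/2$ as $M\to\infty$ and then $k\to\infty$. Hence the worst-case number of strategies needed for accuracy $\epsilon$ is $k^{\Theta(1/\sqrt\epsilon)}$ as $\epsilon\to0$. For Wyner-Ziv problems with bounded distortion and a bounded Lagrange multiplier, the worst-case loss is also of order $1/\ln^2M$. The upper bounds come from a randomized contraction of the characteristic bipartite graph. The lower bounds come from a shift register that stalls at random, and they limit every deflation technique.

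## I. Introduction

Channel coding with encoder state information and lossy source coding with decoder side information have well-known single-letter solutions [2]–[5]. Both involve an auxiliary random variable and an unknown function. The function can be absorbed into the auxiliary variable, whose letters then become Shannon strategies [2], [6]. The resulting problem is convex, but the number of strategies is exponential in the size of the side information alphabet.

Yuan, Guo, Huang and Jin [1] placed these problems in one graph-based form, the minimization of $I(U;V)-I(U;W)$ under a loss constraint. They showed that some optimal solution uses at most $|\mathcal V|+|\mathcal W|$ strategies. Motivated by this sparsity, their algorithm periodically deletes strategies of small probability, a step they call deflation. They also showed that strategies can be reused across the blocks of a Gács-Körner-Witsenhausen common part, so that the number of blocks does not matter.

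This raises the question of how far deflation could go. If an error $\epsilon$ is allowed, must the number of surviving strategies grow with $|\mathcal V|$ and $|\mathcal W|$ at all? Random sampling of strategies does not settle the question. The two mutual informations can be arbitrarily large while their difference is below one bit, and each strategy may serve only a tiny fraction of the states.

In this work, we show that for channels with a given input alphabet the number need not grow, and we determine its dependence on $\epsilon$. We do the same for source problems with a bounded multiplier.

### A. Previous Methods

Exact cardinality bounds usually come from the support lemma. For the Gelfand-Pinsker problem it gives $\min\{|\mathcal X||\mathcal S|,|\mathcal Y|+|\mathcal S|-1\}$ letters [7, Sec. 7.6]. Spivak and Permuter [8] recently proved that two strategies suffice when the output is binary and there is no cost constraint.

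Approximate bounds have been obtained by quantizing probability vectors. Examples include channels with side information [9, Prop. 3.8], the information bottleneck [10], and channel upgrading and degrading [11]. These bounds depend on the dimension of the simplex that is quantized. We know of no earlier approximate bound for the Gelfand-Pinsker problem that is independent of both the state and the output alphabets.

Our proofs borrow three ideas.

- Selecting an auxiliary letter from a Poisson process is the method of Li and El Gamal [12] and Li and Anantharam [13]. Applied to a single letter, the functional representation in [12] has an overhead that does not vanish, so we use a softer selection.
- Spreading a distribution over many scales, so that rescaling barely changes it, underlies the embezzling states of van Dam and Hayden [14]. An inverse-square-logarithmic dimension bound in that setting appears in [15].
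- The squared sine is the classical density of least Fisher information on an interval [16].

### B. Our Contributions

1) We construct a randomized contraction that turns any solution into one with at most $M$ strategies. Applied to an optimal solution, it increases the Lagrange function by at most $(2\pi^2\operatorname{Var}(\iota)+o(1))/\ln^2M$, where $\iota$ is the information density of that solution. We also bound $\operatorname{Var}(\iota)$. Neither this bound nor the $o(1)$ term depends on $|\mathcal V|$ or $|\mathcal W|$ (Theorem 1).

2) For channels with $k$ inputs, we prove that the worst-case loss is of order $\ln^2k/\ln^2M$ as $M\to\infty$, and we find its leading constant for large $k$ (Theorem 2). The lower bound uses neither a cost constraint nor decoder side information.

3) For source problems with bounded distortion and multiplier, we determine the worst-case loss to within a factor that tends to $4$ as the bound on the multiplier grows. The order $1/\ln^2M$ already occurs with binary reconstructions (Theorem 3).

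### Notations

Logarithms are natural and alphabets are finite. We write $[M]=\{1,\dots,M\}$, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. Constants in $O(\cdot)$ are absolute, and those in $O_\kappa(\cdot)$ depend only on $\kappa$.

## II. The Sparse Graph-Based Optimization Problem

A *strategy problem* consists of a distribution $p(v)$, a channel $p(w|v,x)$ and a loss $l(v,x,w,\hat z)\ge0$. Here $x\in\mathcal X$ is an encoder action and $\hat z\in\hat{\mathcal Z}$ is a decoder action. A *strategy* is a pair

$$u=\big((x_v)_{v\in\mathcal V},(\hat z_w)_{w\in\mathcal W}\big)\in\mathcal U=\mathcal X^{\mathcal V}\times\hat{\mathcal Z}^{\mathcal W}.$$

A *solution* $\boldsymbol p=(p(u|v))$ induces the joint law $p(v)p(u|v)p(w|v,x_v)$. Let $Loss(\boldsymbol p)$ be the expectation of $l(V,x_V,W,\hat z_W)$, and let

$$\mathcal O(\boldsymbol p)=I(U;V)-I(U;W),\qquad T(L)=\min_{Loss(\boldsymbol p)\le L}\mathcal O(\boldsymbol p).\tag{1}$$

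This is the problem of [1] on the complete bipartite graph with parts $\mathcal V$ and $\mathcal U$. The function $\mathcal O$ is convex [1, Lemma 4].

A solution is *$M$-sparse* if at most $M$ strategies have positive probability. Let $T_M(L)$ be the minimum in (1) over $M$-sparse solutions, with value $+\infty$ if none is feasible. For $s\ge0$, define

$$F_s(\boldsymbol p)=\mathcal O(\boldsymbol p)+s\,Loss(\boldsymbol p).$$

Let $\Phi(s)$ be the minimum of $F_s$, and let $\Phi_M(s)$ be its minimum over $M$-sparse solutions.

Our bounds depend on the problem through

$$\kappa_1=\ln|\mathcal X|,\qquad \kappa_2=s\max_{v,x,w,\hat z,\hat z'}|l(v,x,w,\hat z)-l(v,x,w,\hat z')|.$$

Unless it is specified further, $\kappa$ is any number with $\kappa\ge\max\{2,\kappa_1+\kappa_2\}$.

### A. Capacity-Cost Problems with Two-Sided Information

A *channel problem* has $|\hat{\mathcal Z}|=1$. The encoder's state information is $V=S_1$, the decoder observes $W=(Y,S_2)$, and the loss is the input cost. Then $C(B)=-T(B)$ [1, Lemma 2], and we put $C_M(B)=-T_M(B)$. Here $\kappa_2=0$ for every $s$.

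### B. Rate-Distortion Problems for Lossy Computing

A *source problem* has $|\mathcal X|=1$. The source is $V=S_1$, the decoder's side information is $W=S_2$, and the loss is $d(f(v,w),\hat z)$. Then $R(D)=T(D)$ [1, Lemma 1], and we put $R_M(D)=T_M(D)$. Here $\kappa_1=0$, and $\kappa_2\le s$ if $d$ takes values in $[0,1]$.

## III. Properties of the Sparse Problem

For a solution $\boldsymbol p$, let $r(u|w)=\mathbb P[U=u|W=w]$, chosen arbitrarily if $w$ has probability zero. The *information density* is

$$\iota=\ln\frac{p(U|V)}{r(U|W)},$$

so that $\mathbb E\iota=\mathcal O(\boldsymbol p)$.

**Lemma 1.** *Every solution satisfies $\mathbb Ee^{-\iota}\le|\mathcal X|$. Hence $\mathbb E\iota\ge-\kappa_1$, and $\mathbb P[\iota<-\kappa_1-y]\le e^{-y}$ for $y\ge0$.*

*Proof.* Since $p(w|v,x_v)\le\sum_xp(w|v,x)$,

$$\mathbb Ee^{-\iota}\le\sum_{v,u,w}p(v)p(w|v,x_v)r(u|w)\le\sum_{v,x,w}p(v)p(w|v,x)=|\mathcal X|.$$

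The rest follows from the inequalities of Jensen and Markov. ∎

The next lemma is the standard reduction from auxiliary letters to strategies (cf. [6], [8]).

**Lemma 2.** *Let $\tilde U$ take at most $M$ values, let $p(\tilde u,x|v)$ be arbitrary, let $W\sim p(w|V,X)$, and let $\hat Z$ be a function of $(\tilde U,W)$. Then*

$$\Phi_M(s)\le H(\tilde U|W)-H(\tilde U|V)+s\,\mathbb El(V,X,W,\hat Z).$$

*Proof.* For fixed $p(\tilde u|v)$, the right side is concave in $p(x|\tilde u,v)$. We may therefore assume that $X$ is a function of $(\tilde U,V)$. Then $\tilde U$ determines a strategy $U$, and passing from $\tilde U$ to $U$ preserves the loss. It lowers the objective by $I(\tilde U;V|U)-I(\tilde U;W|U)$. This is nonnegative because $\tilde U-(V,U)-W$ is a Markov chain. ∎

**Lemma 3.** *For every $L$, we have $T_{2M}(L)\le\sup_{s\ge0}\{\Phi_M(s)-sL\}$. Also, $\Phi(s)-sL\le T(L)$ and $\Phi_M(s)-sL\le T_M(L)$ for all $s\ge0$.*

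*Proof.* The last two inequalities are immediate. For the first, consider the compact planar set of pairs $(Loss,\mathcal O)$ of $M$-sparse solutions. By the minimax theorem, the supremum equals the least second coordinate of a point in its convex hull whose first coordinate is at most $L$.

If this value is finite, it is attained on the boundary of the hull, and hence by a convex combination of two pairs. Mix the two corresponding solutions and use the convexity of $\mathcal O$. ∎

## IV. Contracting a Solution to $M$ Strategies

### A. The Randomized Contraction

The contraction makes many copies of each strategy at different scales. For each $v$, only the copies in a window of scales are used. All copies then receive random labels from $[M]$, and copies with the same label are merged. Copies that share a label rarely serve the same $v$, so they behave almost as if they lay in different blocks of a common part.

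**Definition 1.** Fix a solution $\boldsymbol p$ and parameters $\ell\ge2$, $\xi\ge0$ and $\eta\in(0,\frac12]$. Put $\lambda=\ln(1/\eta)$, and let $M$ satisfy

$$\ln M\ge\kappa+\ell+\xi+3\lambda.\tag{2}$$

Define

$$h=\ell+\xi+\lambda,\qquad N=Me^{-h},\qquad \varphi(\tau)=\frac2\ell\sin^2\!\Big(\frac{\pi\tau}{\ell}\Big)\mathbb 1\{0\le\tau\le\ell\}.$$

i) Draw a Poisson process $\Pi$ on $\mathcal U\times\mathbb R$ whose intensity $\Lambda$ is $Ne^t\,dt$ for each $u$. Give its points independent uniform labels in $[M]$.

ii) For a point $\omega=(u,t)$, define the levels $\tau_v(\omega)=t-\ln p(u|v)$ and $\sigma_w(\omega)=t-\ln r(u|w)$, which may be $+\infty$. Put

$$\alpha_v=\frac{\varphi(\tau_v)e^{-\tau_v}}N,\qquad\bar\alpha_v=\sum_{\omega\in\Pi}\alpha_v(\omega).$$

iii) Given $V=v$, the encoder selects $\omega\in\Pi$ with probability $\alpha_v(\omega)/\max\{1,\bar\alpha_v\}$. It lets $U$ be the strategy of $\omega$ and $\tilde U$ its label. With the remaining probability the selection *fails*, and the encoder draws $U\sim p(\cdot|v)$ and an independent uniform $\tilde U$. In both cases it takes the action prescribed by $U$.

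iv) Given $(\tilde U,W)$, the decoder finds the point with label $\tilde U$ and least $\sigma_W$. It takes the action prescribed by the strategy of that point.

The levels of a selected point differ by exactly $\iota$. The main cost is therefore that of shifting the window, which is measured by

$$\chi(\zeta)=\int\varphi(\tau)\ln\frac{\varphi(\tau)+\eta}{\varphi(\tau+\zeta)+\eta}\,d\tau.$$

The following two lemmas are proved in Appendices A and B.

**Lemma 4.** *For every real $\zeta$,*

$$0\le\chi(\zeta)\le\min\Big\{2\lambda,\ \frac{2\pi^2\zeta^2}{\ell^2}\Big(1+2\lambda\min\Big\{\frac{|\zeta|}\ell,1\Big\}\Big)\Big\}.$$

**Lemma 5.** *In the setting of Definition 1, for every real $c$,*

$$\begin{aligned}\Phi_M(s)-F_s(\boldsymbol p)\le{}&\mathbb E\chi(\iota-c)+(\kappa_2+3\lambda)\,\mathbb P[\iota>\xi]\\&-(1-\eta)\,\mathbb E(\iota-\ell-\xi)_++O\big(\eta(\kappa+\lambda+\ell+\xi)\big).\end{aligned}\tag{3}$$

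### B. Analysis for Optimal Solutions

For a general solution, $\iota$ can have an arbitrarily heavy upper tail. The negative term in (3) shows that the contraction would improve such a solution. Optimality therefore forces a tail bound, which is proved in Appendix C.

**Lemma 6.** *If $\boldsymbol p$ minimizes $F_s$, then $\mathbb E\iota^2=O(\kappa^2)$, and $\mathbb P[\iota>y]=O_\kappa(y^{-3}\ln y)$ for $y\ge2$. Moreover,*

$$\operatorname{Var}(\iota)\le\begin{cases}\kappa^2/4+O(\kappa^{3/2}\ln\kappa)&\text{for a channel problem,}\\ \kappa^2+O(\kappa^{3/2}\ln\kappa)&\text{for a source problem.}\end{cases}$$

**Theorem 1.** *Consider any strategy problem and any minimizer of $F_s$, with information density $\iota$. For all $M$ larger than a threshold depending only on $\kappa$,*

$$\Phi_M(s)-\Phi(s)\le\frac{2\pi^2\operatorname{Var}(\iota)}{\ln^2M}+O_\kappa\Big(\frac{(\ln\ln M)^2}{(\ln M)^{9/4}}\Big),$$

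*and $\operatorname{Var}(\iota)=O(\kappa^2)$.*

*Proof.* Let $n=\ln M$, and apply Lemma 5 with

$$\eta=n^{-4},\qquad\xi=n^{3/4},\qquad\ell=n-\kappa-\xi-3\lambda,\qquad c=\mathbb E\iota.$$

Lemmas 1 and 6 give $\mathbb E|\iota-c|^{5/2}=O_\kappa(1)$. Since $\min\{y,1\}\le\sqrt y$, Lemma 4 gives

$$\mathbb E\chi(\iota-c)\le\frac{2\pi^2\operatorname{Var}(\iota)}{\ell^2}+O_\kappa\Big(\frac{\ln n}{n^{5/2}}\Big).$$

Also, $\ell^{-2}=n^{-2}+O_\kappa(n^{-9/4})$. The second term in (3) is $O_\kappa(n^{-9/4}\ln^2n)$ by Lemma 6. The third is nonpositive, and the last is $O_\kappa(n^{-3})$. ∎

## V. Shift-Register Problems

For $k,m\ge2$, let $\mathcal S=\mathbb Z_{m+1}\times[k]^m$. An element $a=(j,a_1,\dots,a_m)$ is a register with a clock $j$. Shifting in a symbol $x\in[k]$ gives

$$a\cdot x=(j+1,a_2,\dots,a_m,x).$$

Each register equals $a\cdot x$ for exactly $k$ pairs $(a,x)$. In both problems below, an independent fair bit $A$ decides whether the register advances.

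### A. The Register Channel

The state $V$ is uniform on $\mathcal S$, the input is $X\in[k]$, and the cost is zero. The output is

$$W=\begin{cases}V,&A=0,\\V\cdot X,&A=1.\end{cases}$$

### B. The Register Source

Let $W$ be uniform on $\mathcal S$, and let $Z$ be independent and uniform on $[k]$. The source is $V=W$ if $A=0$, and $V=W\cdot Z$ if $A=1$. The reconstruction alphabet is $[k]$, and the distortion is $\mathbb 1\{A=1,\hat Z\ne Z\}$. This is a function of $(V,W,\hat Z)$, since the clocks reveal $A$.

For $s>0$, define the symmetric channel

$$K(z|\hat z)=\frac{e^{-s\mathbb 1\{z\ne\hat z\}}}{1+(k-1)e^{-s}}.$$

Let $p_e$ be its error probability, and let $\mu=\ln k-H(K(\cdot|1))$ be its capacity. Put $\gamma=\mu+sp_e$, so that $\ln(kK(z|\hat z))=\gamma-s\mathbb 1\{z\ne\hat z\}$.

### C. General and Sparse Solutions

The next two lemmas are proved in Appendices D and E.

**Lemma 7.** *The register channel has capacity at least $\frac12\ln k-\pi^2/m^2$. The register source has a solution with $Loss=p_e/2$ and $\mathcal O\le\mu/2+\pi^2/m^2$.*

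**Lemma 8.** *Fix $k\ge2$ and $s>0$. As $M\to\infty$, uniformly in $m$, every $M$-sparse solution for the register channel satisfies*

$$-\mathcal O\le\frac12\ln k-\Big(\frac{\pi^2}2-o(1)\Big)\frac{\ln^2k}{\ln^2M},$$

*and every $M$-sparse solution for the register source satisfies*

$$F_s\ge\frac\gamma2+\Big(\frac{\pi^2}2-o(1)\Big)\frac{\mu^2}{\ln^2M}.$$

*Remark 1.* The obstruction is easiest to see for the channel. The variable $-\ln p(U|V)$ is independent of $A$. Near the optimum, $-\ln r(U|W)$ is almost independent of $A$ as well, yet the two differ by almost exactly $A\ln k$. Their law must then be almost invariant under a shift by $\ln k$. With $M$ strategies, that law is essentially confined to $[0,\ln M]$.

## VI. Worst-Case Losses and Discussions

### A. Capacity-Cost Functions

Let $\Delta_{\rm ch}(k,M)$ be the supremum of $C(B)-C_M(B)$ over all channel problems with $k$ inputs and all feasible $B$.

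**Theorem 2.** *Let $k\ge2$ and $\kappa=\max\{2,\ln k\}$. As $M\to\infty$, the lower and upper limits of $\Delta_{\rm ch}(k,M)\ln^2M$ both lie in*

$$\Big[\frac{\pi^2}2\ln^2k,\ \ \frac{\pi^2}2\ln^2k+O(\kappa^{3/2}\ln\kappa)\Big].$$

*Proof.* By Lemma 3,

$$C(B)-C_M(B)\le\sup_{s\ge0}\{\Phi_{\lfloor M/2\rfloor}(s)-\Phi(s)\}.$$

The same $\kappa$ serves for every $s$, so Theorem 1 and Lemma 6 give the upper bound. For the lower bound, apply Lemmas 7 and 8 with $m=\lceil\ln^2M\rceil$. ∎

Inverting these bounds answers the question of Section I.

**Corollary 1.** *Let $M(k,\epsilon)$ be the least $M$ with $\Delta_{\rm ch}(k,M)\le\epsilon$. It is finite. As $\epsilon\to0$, the lower and upper limits of $\sqrt\epsilon\,\log_kM(k,\epsilon)$ both lie in*

$$\Big[\frac\pi{\sqrt2},\ \ \frac\pi{\sqrt2}+O\Big(\frac{\ln\kappa}{\sqrt\kappa}\Big)\Big],\qquad\kappa=\max\{2,\ln k\}.$$

### B. Rate-Distortion Functions

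Let $\Delta_{\rm src}(\kappa,M)$ be the supremum of $\Phi_M(s)-\Phi(s)$ over all source problems with distortion in $[0,1]$ and all $s\in[0,\kappa]$.

**Theorem 3.**

*i) Let $\kappa\ge4$. As $M\to\infty$, the lower and upper limits of $\Delta_{\rm src}(\kappa,M)\ln^2M$ both lie in*

$$\Big[\frac{\pi^2}2(\kappa-\ln\kappa-2)^2,\ \ 2\pi^2\kappa^2+O(\kappa^{3/2}\ln\kappa)\Big].$$

*ii) Suppose that the distortion lies in $[0,1]$, that $D'<D$, and that $R(D')<\infty$. Put $\kappa=\max\{2,(R(D')+1)/(D-D')\}$. Then $R_M(D)-R(D)=O(\kappa^2/\ln^2M)$ for all $M$ larger than a threshold depending only on $\kappa$.*

*iii) Fix $D\in(0,\frac14)$, and let $H$ be the binary entropy function. For each large $M$, there is a source problem with binary reconstructions, distortion in $\{0,1\}$ and $R(0)\le\ln2$ such that*

$$R_M(D)-R(D)\ge\Big(\frac{\pi^2}2-o(1)\Big)\frac{(\ln2-H(2D))^2}{\ln^2M}.$$

*Proof.* i) The upper bound follows from Theorem 1 and Lemma 6. For the lower bound, take $s=\kappa$, $k=\lceil e^\kappa/\kappa\rceil$ and $m=\lceil\ln^2M\rceil$ in Lemmas 7 and 8. Then $p_e\le1/\kappa$ and $\kappa-\ln\kappa\le\ln k\le\kappa$. Hence $\mu\ge\ln k-\ln2-p_e\ln k\ge\kappa-\ln\kappa-2$.

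ii) Let $M'=\lfloor M/2\rfloor$, and take $M$ so large that $\Delta_{\rm src}(\kappa,M')\le1$. The function $s\mapsto\Phi_{M'}(s)-sD$ is concave and vanishes at $0$. Its value at $\kappa$ is at most $R(D')-\kappa(D-D')+1\le0$. Its supremum is therefore attained in $[0,\kappa]$. Lemma 3 gives $R_M(D)\le R(D)+\Delta_{\rm src}(\kappa,M')$, and Theorem 1 applies.

iii) Use the register source with $k=2$ and $m=\lceil\ln^2M\rceil$, and choose $s$ so that $p_e=2D$. Sending the last symbol of $V$ shows that $R(0)\le\ln2$. Lemma 7 gives $R(D)\le\mu/2+\pi^2/m^2$. Now apply Lemma 8 to $R_M(D)\ge\Phi_M(s)-sD$, noting that $\gamma/2-sD=\mu/2$. ∎

*Remark 2.* Some slack above the minimum distortion is necessary in ii). Let $V$ be a uniform $j$-subset of $[3j]$. Let $W$ be the unordered pair consisting of $V$ and a uniform $j$-subset disjoint from it, and ask the decoder which member of the pair is $V$. Sending a random element of $V$ shows that $R(0)\le\ln3$.

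At zero distortion, the sources served by one strategy form an independent set of the Kneser graph. That graph has chromatic number $j+2$ [19], so $R_M(0)=\infty$ for $M<j+2$. For the same reason, Theorem 1 does not extend to arbitrary edge sets in the problem of [1].

### C. Consequences for Deflation Techniques

A run of Algorithm 2 in [1] that ends with $M$ strategies returns an $M$-sparse solution. Lemmas 7 and 8 therefore bound its error on the register problems from below, for every choice of threshold, period and number of iterations.

The examples need not be large. With $m=\lceil2\ln M/\ln k\rceil$, the register channel has at most $(m+1)kM^2$ states. The error is still at least $(\pi^2/4-o(1))\ln^2k/\ln^2M$.

In the other direction, every channel problem with $k$ inputs has an $\epsilon$-accurate subgraph with at most $M(k,\epsilon)$ strategies. This is an existence statement. The contraction starts from an optimal solution and creates new strategies by merging, and we do not claim that deflation finds such a subgraph. The exact constant in Theorem 2 for fixed $k$, and the factor $4$ in Theorem 3 i), remain undetermined.

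## Appendix A. Proof of Lemma 4

We use an inequality of the type in [17]. For $a,b>0$,

$$0\le a\ln\frac ab-a+b\le(\sqrt a-\sqrt b)^2\Big(2+\Big(\ln\frac ab\Big)_+\Big).\tag{4}$$

To check the upper bound, put $a/b=(1+y)^2$. It becomes $2(1+y)^2\ln(1+y)\le2y+3y^2$ for $y\le0$, and $2(1+2y)\ln(1+y)\le2y+3y^2$ for $y\ge0$. Both follow by differentiation from the equality at $y=0$.

Let $\Gamma=\ln(1+\varphi/\eta)$. Since $\varphi\le1$, we have $0\le\Gamma\le2\lambda$, and hence $\chi\le2\lambda$.

Take $a=\varphi(\tau)+\eta$ and $b=\varphi(\tau+\zeta)+\eta$. Both $a-b$ and $\ln(a/b)=\Gamma(\tau)-\Gamma(\tau+\zeta)$ integrate to zero over $\mathbb R$. So $\chi(\zeta)$ is the integral of the middle expression in (4), and in particular $\chi\ge0$.

With $f=\sqrt\varphi$, we have $|\sqrt a-\sqrt b|\le|f(\tau)-f(\tau+\zeta)|$. Therefore

$$\int(\sqrt a-\sqrt b)^2\,d\tau\le\zeta^2\!\int(f')^2=\frac{\pi^2\zeta^2}{\ell^2},\qquad\sup_\tau(\sqrt a-\sqrt b)^2\le\frac{2\pi^2\zeta^2}{\ell^3}.$$

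The sets $\{\Gamma>t\}$ with $t>0$ are intervals of length at most $\ell$. Integrating over $t$ gives

$$\int\big(\Gamma(\tau)-\Gamma(\tau+\zeta)\big)_+\,d\tau\le2\lambda\min\{|\zeta|,\ell\}.$$

Substituting these three bounds into (4) proves the lemma. ∎

## Appendix B. Proof of Lemma 5

By (2), $N\ge|\mathcal X|/\eta^2$. Put $\eta'=\eta(\kappa+\lambda+\ell+\xi)$, and define

$$\psi(\sigma)=\frac{\varphi(\sigma-c)+\eta\,\mathbb 1\{-\kappa-\lambda\le\sigma\le\ell+\xi\}}{1+\eta'}.$$

This is a probability density bounded by $1$. Let $\beta_w=\psi(\sigma_w)e^{-\sigma_w}/N$ and $\bar\beta_w=\sum_{\omega\in\Pi}\beta_w(\omega)$. A change of variables gives

$$\int\alpha_v\,d\Lambda=\int\beta_w\,d\Lambda=1,\qquad\Lambda\{\sigma_w\le\sigma\}=Ne^\sigma.\tag{5}$$

In particular, the decoder in Definition 1 is almost surely well defined.

We use the Mecke equation [18, Thm. 4.1]. For measurable $f\ge0$, it states that

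$$\mathbb E\sum_{\omega\in\Pi}f(\omega,\Pi\setminus\{\omega\})=\int\mathbb Ef(\omega,\Pi)\,\Lambda(d\omega).$$

### A. The Selected Point

Fix $v$. In the coordinates $(u,\tau_v)$, the intensity is $p(u|v)Ne^\tau d\tau$. Thus the law of $\bar\alpha_v$ does not depend on $v$. Its mean is $1$, and its variance is $\int\alpha_v^2\,d\Lambda\le1/N$. The failure probability is therefore

$$\delta=\mathbb E(1-\bar\alpha_v)_+\le N^{-1/2}\le\eta.$$

By the Mecke equation, the strategy and the level $\tau$ of the selected point have the joint density $p(u|v)\varphi(\tau)\theta(\tau)$, where

$$\theta(\tau)=\mathbb E\frac1{\max\{1,\bar\alpha_v+\varphi(\tau)e^{-\tau}/N\}}\le1,\qquad\int\varphi\theta=1-\delta.$$

Hence $(V,U,W)$ has its original law. It is independent of the *outcome* of the selection, by which we mean either failure or the value of $\tau$. On success, the selected point has $\sigma_W=\tau+\iota$.

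Let $\Pi'$ be the set of unselected points. Condition on $(V,U,W)$ and on the outcome. The law of $\Pi'$ then has a density with respect to the Poisson law. On success this density is proportional to $1/\max\{1,\bar\alpha_V(\Pi')+\varphi(\tau)e^{-\tau}/N\}$, and on failure it is proportional to $(1-\bar\alpha_V(\Pi'))_+$. Neither function increases when a point is added. A second use of the Mecke equation therefore gives, for $f\ge0$,

$$\mathbb E\Big[\sum_{\omega\in\Pi'}f(\omega)\,\Big|\,V,U,W,\text{outcome}\Big]\le\int f\,d\Lambda.\tag{6}$$

The labels of the points in $\Pi'$ are uniform and independent of all these variables and of $\tilde U$.

### B. The Entropies and the Loss

We apply Lemma 2 to each realization of the labelled process and then average. The entropies below are computed for a fixed realization, and $\mathbb E$ includes the average over realizations. Let $a$ and $b$ be the values of $\alpha_V$ and $\beta_W$ at the selected point, with $a=b=0$ on failure.

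For a fixed realization, the law of the label is

$$\tilde p(\tilde u|v)=\sum_{\omega\text{ with label }\tilde u}\frac{\alpha_v(\omega)}{\max\{1,\bar\alpha_v\}}+\frac{(1-\bar\alpha_v)_+}M.$$

Given $\Pi$, $V$ and the selection, the average of $\tilde p(\tilde U|V)$ over the labels is at most $a+1/M$. Jensen's inequality gives

$$-\mathbb EH(\tilde U|V)\le\mathbb E\ln(a+1/M).\tag{7}$$

To bound the other entropy, use the conditional distribution

$$\tilde r(\tilde u|w)=\frac{\eta/M+\sum_{\omega\text{ with label }\tilde u}\beta_w(\omega)}{\eta+\bar\beta_w}.$$

Lemma 1 gives $\mathbb Eb\le\mathbb Ee^{-\iota}/N\le\eta^2$. By (5) and (6), $\mathbb E\bar\beta_W\le1+\eta^2$. Hence

$$\mathbb EH(\tilde U|W)\le-\mathbb E\ln\tilde r(\tilde U|W)\le-\mathbb E\ln(b+\eta/M)+2\eta.\tag{8}$$

On success, the decoder can depart from the action prescribed by $U$ only if an unselected point has label $\tilde U$ and $\sigma_W\le\tau+\iota$. By (5) and (6), this has conditional probability at most $\min\{1,e^{\tau+\iota-h}\}$. A departure adds at most $\kappa_2$ to $s$ times the loss.

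On success, direct substitution gives

$$\ln\frac{a+1/M}{b+\eta/M}+\kappa_2\min\{1,e^{\tau+\iota-h}\}=\iota+G(\tau,\iota),$$

where

$$G(\tau,\iota)=\ln\frac{\varphi(\tau)+e^{\tau-h}}{\psi(\tau+\iota)+\eta e^{\tau+\iota-h}}+\kappa_2\min\{1,e^{\tau+\iota-h}\}.$$

On failure, the corresponding contribution is at most $\lambda+\kappa_2$. Combining these facts with (7), (8) and $-\mathbb E\iota\le\kappa_1$, we obtain

$$\Phi_M(s)-F_s(\boldsymbol p)\le\int\varphi(\tau)\theta(\tau)\,\mathbb EG(\tau,\iota)\,d\tau+\eta(\lambda+\kappa+2).\tag{9}$$

### C. Completing the Proof

For $\tau\in[0,\ell]$, the numerator in $G$ is at most $\varphi(\tau)+\eta\le1/\eta$. There are three cases.

i) Suppose $-\kappa-\lambda\le\iota\le\xi$. Then $\tau+\iota$ lies in the interval in the definition of $\psi$, and $e^{\tau+\iota-h}\le\eta$. Hence

$$G\le\ln\frac{\varphi(\tau)+\eta}{\varphi(\tau+\iota-c)+\eta}+2\eta'.$$

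The logarithm has absolute value at most $2\lambda$, so replacing $\theta$ by $1$ costs at most $2\lambda\delta$. Since $\chi\ge0$, this case contributes at most $\mathbb E\chi(\iota-c)+O(\eta')$ to (9).

ii) Suppose $\iota>\xi$. If $\tau+\iota\le\ell+\xi$, the denominator in $G$ is at least $\eta/(1+\eta')$. Otherwise it is at least $\eta^2e^{\tau+\iota-\ell-\xi}$. In both cases,

$$G\le\kappa_2+3\lambda+\eta'-(\iota-\ell-\xi)_+.$$

Since $1-\eta\le\int\varphi\theta\le1$, this case contributes at most the second and third terms of (3), plus $\eta'$.

iii) Suppose $\iota<-\kappa-\lambda$. Then $G\le2\lambda+h+\kappa-\iota$. By Lemma 1, this case has probability at most $\eta$, and $\mathbb E(-\iota-\kappa-\lambda)_+\le\eta$. Its contribution is $O(\eta')$.

Adding the three contributions proves (3). ∎

## Appendix C. Proof of Lemma 6

Since $\boldsymbol p$ is optimal, the left side of (3) is nonnegative for every $M$. The right side does not involve $M$, so it is nonnegative for every choice of the parameters. Put

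$$\rho(y)=\mathbb E(\iota-y)_+,\qquad m_2=\mathbb E\iota^2.$$

The latter is finite because the alphabets are finite.

First take $\ell=2$, $\xi=y$ and $\eta=\kappa^{-2}$. Using $\chi\le2\lambda$ and $\rho(y)\le\rho(y+2)+2$, we get

$$\rho(y)\le\kappa_2\,\mathbb P[\iota>y]+O(\ln\kappa+y/\kappa^2),\qquad y\ge0.\tag{10}$$

Next take $\ell=\xi=y/2$, $\eta=y^{-3}$ and $c=0$. Lemma 4 and Markov's inequality give

$$\rho(y)=O\Big(\frac{(\kappa+\ln y)(m_2+1)}{y^2}\Big),\qquad y\ge\max\{4,\kappa\}.\tag{11}$$

Now $\mathbb E\iota_+^2=2\int_0^\infty\rho(y)\,dy$. Use (10) below $y_0=c_1\kappa^{3/2}$ and (11) above it. If the absolute constant $c_1$ is large enough, then

$$\mathbb E\iota_+^2\le2\kappa_2\,\mathbb E\iota_++O(\kappa^{3/2}\ln\kappa)+\frac{m_2+1}{2\sqrt\kappa}.\tag{12}$$

By (10), $\mathbb E\iota_+\le\kappa_2+O(\ln\kappa)$. By Lemma 1,

$$\mathbb E(-\iota-\kappa_1)_+\le1,\qquad\mathbb E(-\iota-\kappa_1)_+^2\le2,\tag{13}$$

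so $\mathbb E\iota_-^2=O(\kappa^2)$. Thus $m_2\le O(\kappa^2)+m_2/2$, which proves $m_2=O(\kappa^2)$.

The tail bound now follows from (11) and $\mathbb P[\iota>y]\le2\rho(y/2)/y$. Also, (12) becomes

$$\mathbb E\iota_+^2\le2\kappa_2\,\mathbb E\iota_++O(\kappa^{3/2}\ln\kappa).\tag{14}$$

For a channel problem, $\kappa_2=0$. Let $\varrho$ be the distance from $\iota$ to $[-\kappa,0]$. By (10), (13) and (14), $\mathbb E\varrho=O(\ln\kappa)$ and $\mathbb E\varrho^2=O(\kappa^{3/2}\ln\kappa)$. Hence

$$\operatorname{Var}(\iota)\le\mathbb E(\iota+\kappa/2)^2\le\mathbb E(\kappa/2+\varrho)^2\le\kappa^2/4+O(\kappa^{3/2}\ln\kappa).$$

For a source problem, $\kappa_1=0$. By (13) and (14),

$$\operatorname{Var}(\iota)\le\mathbb E(\iota-\kappa)^2=\kappa^2+\mathbb E(\iota_+^2-2\kappa\iota_+)+\mathbb E(\iota_-^2+2\kappa\iota_-)\le\kappa^2+O(\kappa^{3/2}\ln\kappa).$$

∎

## Appendix D. Proof of Lemma 7

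Let $\tau$ be independent of the other variables, with law $q_j=\frac2m\sin^2(\pi j/m)$ on $\{1,\dots,m-1\}$. Put $q_j=0$ elsewhere. Using $\ln y\le y-1$, and omitting terms with zero denominator,

$$\begin{aligned}I(A;\tau\pm A)&\le\frac12\sum_j\frac{(q_j-q_{j+1})^2}{q_j+q_{j+1}}\le\sum_j(\sqrt{q_j}-\sqrt{q_{j+1}})^2\\&=2-2\cos\frac\pi m\le\frac{\pi^2}{m^2}.\end{aligned}\tag{15}$$

Let $V^+$ be obtained from $V$ by shifting in $\tau$ independent uniform symbols.

*The channel.* Take $\tilde U=V^+$, and let $X$ be the first of the new symbols. Given $V$, the register $\tilde U$ determines $\tau$ and all the new symbols. Thus $H(\tilde U|V)=H(\tau)+\mathbb E\tau\ln k$. Given $W$, it is determined by $\tau-A$ and by $\tau-A$ symbols. Thus

$$H(\tilde U|W)\le H(\tau-A)+(\mathbb E\tau-\tfrac12)\ln k.$$

Since $H(\tau-A)-H(\tau)=I(A;\tau-A)$, the claim follows from (15) and Lemma 2.

*The source.* Obtain $\tilde U$ from $V^+$ by keeping the clock and passing each symbol independently through $K$. The clocks of $\tilde U$ and $W$ reveal $t=\tau+A\in[m]$.

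Given $(W,A,t)$, the first $m-t$ symbols of $\tilde U$ are noisy copies of the last $m-t$ symbols of $W$. The remaining symbols are independent and uniform. This law does not depend on $A$, so $I(\tilde U;A|W)=I(A;\tau+A)$.

When $A=1$, the symbol in position $m-t+1$ is a noisy copy of $Z$, and no other part of $\tilde U$ depends on $Z$. The decoder outputs this symbol. The loss is $p_e/2$, and

$$I(\tilde U;V)-I(\tilde U;W)=I(\tilde U;V|W)=I(A;\tau+A)+\mu/2.$$

Apply (15), and merge the letters into strategies as in the proof of Lemma 2. ∎

## Appendix E. Proof of Lemma 8

We first prove a general lemma.

**Lemma 9.** *Consider an $M$-sparse solution and a fair bit $A$ independent of $(V,U)$. Let $\iota_0$ be a random variable that vanishes when $A=0$, and let $\mu_0$ be a real number, with $|\iota_0|,|\mu_0|\le c_0$. Put $g=\mathbb E(\iota-\iota_0)$, and suppose that*

*a) $\mathbb Ee^{\iota_0-\iota}\le1$;*

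*b) $I(A;U,W)\le g$;*

*c) $|\mathbb E[(\iota_0-\mu_0/2)\Theta(U,W)]|\le3c_0\sqrt g$ for every function $\Theta$ with $|\Theta|\le1$.*

*Then $g\ge(\pi^2\mu_0^2/2-o(1))/\ln^2M$, where the $o(1)$ term depends only on $M$ and $c_0$.*

*Proof.* Let $n=\ln M$. We may assume $g\le\pi^2c_0^2/n^2$. For real $y$, we have $y_-^2/2\le e^{-y}-1+y$. Hence a) gives $\mathbb E(\iota-\iota_0)_-^2\le2g$, and so

$$\mathbb E|\iota-\iota_0|\le g+2\sqrt{2g}.\tag{16}$$

Fix $\vartheta\in(0,\pi)$, and choose $\delta>0$ with $\vartheta(\frac12+\delta)<\frac\pi2$. Let $\Psi$ be a bounded function with two bounded continuous derivatives such that

$$\Psi(y)=\tan\big(\vartheta(y-\tfrac12)\big),\qquad0\le y\le1+\delta.$$

In the rest of this proof, implied constants may depend on $\vartheta$ and $c_0$.

Put $t=-\frac1n\ln r(U|W)\ge0$. By $M$-sparsity, $\mathbb P[t>1+\delta]\le M^{-\delta}$. Since $\Psi'=\vartheta(1+\Psi^2)$ on $[0,1+\delta]$,

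$$\mathbb E\Psi'(t)=\vartheta\big(1+\mathbb E\Psi(t)^2\big)+O(M^{-\delta}).\tag{17}$$

The variable $t-\iota/n=-\frac1n\ln p(U|V)$ is independent of $A$. By (16), Taylor's formula and the identity $(2A-1)\iota_0=\iota_0$,

$$0=\mathbb E[(2A-1)\Psi(t-\iota/n)]=\mathbb E[(2A-1)\Psi(t)]-\frac1n\mathbb E[\iota_0\Psi'(t)]+O(n^{-2}).$$

Using c) and (17), we obtain

$$\big|\mathbb E[(2A-1)\Psi(t)]\big|\ge\frac{|\mu_0|\vartheta}{2n}\big(1+\mathbb E\Psi(t)^2\big)-O(n^{-2}).\tag{18}$$

On the other hand, b) and Pinsker's inequality give $\mathbb E\big(\mathbb E[2A-1|U,W]\big)^2\le2g$. By the Cauchy-Schwarz inequality,

$$\big|\mathbb E[(2A-1)\Psi(t)]\big|\le\sqrt{2g\,\mathbb E\Psi(t)^2}\le\frac{\sqrt{2g}}2\big(1+\mathbb E\Psi(t)^2\big).\tag{19}$$

Comparing (18) and (19) gives $\sqrt{2g}\ge|\mu_0|\vartheta/n-O(n^{-2})$. Let $n\to\infty$ and then $\vartheta\to\pi$. ∎

It remains to check the hypotheses for the two register problems.

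### A. The Register Channel

Here $A$ is independent of $(V,U)$ by construction. Take $\iota_0=-A\ln k$, $\mu_0=-\ln k$ and $c_0=\ln k$, so that $g=\mathcal O+\frac12\ln k$.

Let $P$ be the law of $(A,V,U)$. Writing $w$ for the output determined by $(a,v,u)$, define

$$Q(a,v,u)=\frac{k^{-a}\,r(u|w)}{2|\mathcal S|}.$$

Then $\ln(P/Q)=\iota-\iota_0$ on the support of $P$. For fixed $(a,u,w)$, at most $k^a$ states $v$ produce the output $w$. The image of $Q$ on $(a,u,w)$ is therefore at most $r(u|w)/(2|\mathcal S|)$. In particular, $Q$ has mass at most $1$, which gives a).

The log-sum inequality gives

$$g\ge\mathbb E\ln\frac{2|\mathcal S|\,P(A,U,W)}{r(U|W)}=I(A;U,W)+\ln|\mathcal S|-H(W),$$

which implies b). Finally, $\iota_0-\mu_0/2=-\frac12(2A-1)\ln k$, so c) follows from b) and Pinsker's inequality. Lemma 9 proves the first claim of Lemma 8.

### B. The Register Source

The source $V$ is uniform under both values of $A$, and $U$ is generated from $V$ alone. Hence $A$ is independent of $(V,U)$. Take

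$$\iota_0=A\ln\big(kK(Z|\hat Z)\big),\qquad\mu_0=\mu,\qquad c_0=\max_{z,\hat z}|\ln(kK(z|\hat z))|.$$

Then $\mathbb E\iota_0=\gamma/2-s\,Loss$, so $g=F_s-\gamma/2$.

Let $P$ be the law of $(A,Z,U,W)$, and define the probability distribution

$$Q(a,z,u,w)=\frac{r(u|w)}{2|\mathcal S|}\cdot\begin{cases}1/k,&a=0,\\K(z|\hat z_w),&a=1.\end{cases}$$

Again $\ln(P/Q)=\iota-\iota_0$ on the support of $P$. This gives a) and $g=D(P\|Q)$.

Under $Q$, the pair $(U,W)$ has the same law as under $P$, and $A$ is a fair bit independent of it. Data processing gives b). Also, $\mathbb E_Q[\iota_0|U,W]=\mu/2$, and Pinsker's inequality gives $\|P-Q\|_1\le\sqrt{2g}$. Together these imply c). Lemma 9 proves the second claim of Lemma 8. ∎
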